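# Tracking Database Join Sizes with Residual Error and No Logarithmic Space Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a linear sketch with $O(k\log\frac1\delta)$ counters that estimates the join size of two streams $R$ and $S$, with insertions and deletions. With probability $1-\delta$ its error is at most
$$\Big((\mathrm{SJ}(R)\,\mathrm{SJ}^{res}(S,k))^{1/2}+(\mathrm{SJ}^{res}(R,k)\,\mathrm{SJ}(S))^{1/2}\Big)\Big/\sqrt k .$$
Here $\mathrm{SJ}$ is the self-join size, and $\mathrm{SJ}^{res}(\cdot,k)$ is the self-join size without the $k$ most frequent items. Earlier residual bounds are obtained by identifying the frequent items, which costs a logarithmic factor in space. Our space is within a (large) constant factor of that of Fast-AGMS. It is optimal for streams of polynomial length when $k\log^2\frac1\delta$ is polynomially smaller than the domain size. An update takes time $O(\log\log k\cdot\log\frac1\delta)$ and a query takes $O(k^3\log\frac1\delta)$ operations.

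## 1 Introduction

A query optimizer needs the size of a join before it computes the join. When the tables arrive as streams of updates, this size must be estimated from a small synopsis of each table. The basic sketching methods have an error that grows with the self-join sizes of the two tables. On skewed data, most of a self-join size comes from a few frequent items.

The usual remedy is to find these items and treat them separately. The error then depends on the residual self-join sizes, which can be far smaller. However, the synopsis needed to find $k$ frequent items is larger, by a logarithmic factor, than the sketch it is meant to improve. We show that a residual error bound can be obtained without this factor.

**Data Stream Model and Notation.** An update $(i,v)$ adds the integer $v$, of either sign, to the frequency of an item $i\in\{0,\dots,N-1\}$. The streams $R$ and $S$ have frequency vectors $f$ and $g$, and their join size is $J=\sum_i f_ig_i$. Let $m_R=\sum_i|f_i|$ and $m_S=\sum_i|g_i|$, and let $m$ bound $m_R+m_S$ at all times.

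We write $\mathrm{SJ}(R)=\sum_i f_i^2$, and $\mathrm{SJ}^{res}(R,k)$ for the same sum without its $k$ largest terms. As in [11], let
$$\Lambda=\Lambda(k)=\big(\mathrm{SJ}(R)\,\mathrm{SJ}^{res}(S,k)\big)^{1/2}+\big(\mathrm{SJ}^{res}(R,k)\,\mathrm{SJ}(S)\big)^{1/2}.$$

Throughout, $4\le k\le N$ and $0<\delta\le\frac14$. The streams are fixed independently of the random bits of the algorithm, and guarantees refer to a single query. A counter has $O(\log(mN))$ bits. Arithmetic on counters, and evaluation of an $O(1)$-wise independent hash function, take constant time. Space means the size of the synopsis that is maintained over the stream.

**Previous work.** The product of sketches [1, 2] has error $O((\mathrm{SJ}(R)\mathrm{SJ}(S)/k)^{1/2})$ with $O(k\log\frac1\delta)$ counters. Fast-AGMS [6] has the same guarantee with update time $O(\log\frac1\delta)$. Count-Min [7] has error $O(m_Rm_S/k)$ in the same space, and so does Fast-AGMS [14].

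Skimmed sketches [10] subtract the frequent items before the sketches are multiplied. Ganguly, Kesh and Saha [11] obtained residual bounds in this way, using $O(k\log\frac m\delta)$ counters and update time $O(\log\frac m\delta)$. Their algorithm REDSKETCH [11, Theorem 2] has error
$$\frac4{\sqrt k}\Big(m_R\,\mathrm{SJ}^{res}(S,k)^{1/2}+m_S\,\mathrm{SJ}^{res}(R,k)^{1/2}\Big)+\frac J{4\sqrt k}.\tag{1}$$
For REDSKETCH-A [11, Theorem 4] they give the two error bounds
$$\frac{32\Lambda}{\sqrt k}+\frac J2+\frac J{\sqrt k}\qquad\text{and}\qquad 2J^{2/3}\Big(\frac{2\Lambda}{\sqrt k}\Big)^{1/3}.\tag{2}$$
The derivation of the second applies when $\Lambda/\sqrt k\le J/16$.

Among later works, Nelson, Nguyen and Woodruff [16] give a deterministic bound in terms of $\ell_1$ tails, from $O(k\log N)$ measurements. JoinSketch [19] stores frequent items apart from the others, is unbiased, and has smaller variance than Fast-AGMS. Coordinated sampling [3, 8] gives bounds that improve when the two supports overlap little. These samples are drawn from the aggregated vectors, and their stated bounds are incomparable with ours.

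Error $O(\Lambda/\sqrt k)$ follows from standard tools if a logarithmic factor in space is allowed, and we regard this as known. Sparse recovery [12] uses $O(k\log\frac Nk)$ counters to return $\hat f$ with $\|f-\hat f\|_2^2=O(\mathrm{SJ}^{res}(R,k))$, and likewise $\hat g$. One then writes
$$J=\langle\hat f,\hat g\rangle+\langle f-\hat f,g\rangle+\langle\hat f,g-\hat g\rangle$$
and estimates the last two terms with an independent Fast-AGMS sketch. Hashing the domain down to $\mathrm{poly}(k)$ values first gives $O(k\log k)$ counters. This route does not lead to $O(k)$ counters, since sparse recovery over a domain of size $N$ needs $\Omega(k\log\frac Nk)$ measurements [9].

**Contributions.** We present the algorithm FORESTSKETCH (Theorem 4). It keeps $O(k\log\frac1\delta)$ counters and satisfies
$$\Pr\big\{|\hat J-J|\le\Lambda/\sqrt k\big\}\ge1-\delta .$$

- The error is at most (1), and at most each bound in (2) in the range where that bound is derived. For relative error $\epsilon$ it suffices that $k\ge\Lambda^2/(\epsilon^2J^2)$, whereas (2) needs $k$ of order $\Lambda^2/(\epsilon^6J^2)$.
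- The factor $\log\frac m\delta$ in the space of [11] becomes $\log\frac1\delta$. We know of no earlier sketch that attains error $O(\Lambda/\sqrt k)$ with $O(k)$ counters at constant $\delta$.
- We have $\Lambda\le2(\mathrm{SJ}(R)\mathrm{SJ}(S))^{1/2}$. Also $\Lambda/\sqrt k\le m_Rm_S/k$, because $\mathrm{SJ}^{res}(R,k)\le m_R^2/(4k)$. So the guarantee implies those of Fast-AGMS and Count-Min, in the same order of space.
- The space is optimal up to a constant factor when the streams have length $\mathrm{poly}(N)$ and $k\log^2\frac1\delta\le N^{1-\Omega(1)}$, for $k$ above an absolute constant (Corollary 1).

The update time is $O(\log\log k\cdot\log\frac1\delta)$. This improves on [11] when $\log\frac1\delta=o(\log m/\log\log k)$, and it is a factor $\log\log k$ above that of Fast-AGMS. A query takes $O(k^3\log\frac1\delta)$ arithmetic operations and scratch space for $O(k^3)$ numbers. The hidden constants are very large, so the improvement is asymptotic.

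The idea is that the frequent items need not be identified. In a Fast-AGMS row of width $k$, the collisions that involve an infrequent item contribute variance $O(\Lambda^2/k)$. Only collisions between two frequent items have to be undone. For an item that is $B$ times the noise level, it is enough to undo them except with probability $1/\mathrm{poly}(B)$. This requires $O(\log B)$ bits of a hash value of the item. Since the item is $B$ times the noise level, a constant number of counters reveal that many bits. The buckets where this fails are repaired by $O(\log\log k)$ further tables of geometrically decreasing size.

Several ingredients come from earlier work:

- subtracting estimated frequencies from a sketch [10, 11];
- repairing a residual with shrinking tables [12];
- reading many bits of an index from a few measurements, on a doubly exponential schedule, as in adaptive sparse recovery [13];
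- separating location from estimation, and estimating from isolated buckets [17];
- estimating the noise level from a subsample [15].

What is new is the non-adaptive location of each item to a depth that matches its size, together with an unbiased join estimator that needs only this partial information.

**Organization.** Section 2 collects the tools that we use. Section 3 presents the location procedure. Section 4 presents the join size estimator and proves the main theorem. Section 5 concludes.

## 2 Review

**Sketches and their products.** The following facts are standard [1, 2].

**Lemma 1.** *Let the $\sigma_i\in\{-1,+1\}$ be four-wise independent uniform signs.*

*(i) Linear forms $X,X'$ in the $\sigma_i$ satisfy $\mathbf E[X^2X'^2]\le3\,\mathbf E[X^2]\,\mathbf E[X'^2]$.*

*(ii) For a fixed partition of the items into cells $P$, the sum $\sum_P(\sum_{i\in P}\sigma_if_i)(\sum_{i\in P}\sigma_ig_i)$ has mean $J$. Its variance is at most $2\sum f_i^2g_j^2$, summed over ordered pairs $i\ne j$ in the same cell.*

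*Proof.* Expanding gives $\mathbf E[X^2X'^2]\le\mathbf E[X^2]\mathbf E[X'^2]+2(\mathbf E[XX'])^2$, and (i) follows by Cauchy–Schwarz. In (ii), the error is the sum of the uncorrelated terms $\sigma_i\sigma_j(f_ig_j+f_jg_i)$ over pairs $i<j$ in the same cell. □

**Algorithm CountSketch [5].** Let $u=(u_c)$ be a vector whose entries lie in $\mathbb R^{d+1}$, and let $|\cdot|$ be the maximum norm on $\mathbb R^{d+1}$. A *table of width $w$* for $u$ has an odd number $r$ of independent rows. Row $t$ has a pairwise independent hash function $h_t$ into $w$ buckets and, independently, four-wise independent signs $s_t$. Its bucket $b$ holds $\sum_{h_t(c)=b}s_t(c)u_c$. The estimate $\hat u_c$ is the coordinate-wise median, over $t$, of $s_t(c)$ times the content of bucket $h_t(c)$.

For $\theta>0$ define
$$\Phi_\theta(u)=\sum_c\min\big(1,|u_c|^2/\theta^2\big).$$
This is non-increasing in $\theta$. It satisfies $\Phi_\theta(u+u')\le2\Phi_\theta(u)+2\Phi_\theta(u')$, and $\Phi_{\theta/\kappa}(u)\le\kappa^2\Phi_\theta(u)$ for $\kappa\ge1$.

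**Lemma 2.** *(i) For pairwise independent uniform signs $s(c)$, let $X=\sum_cs(c)u_c$. Then*
$$\Pr\{|X|>\theta\}\le\mathbf E\min(1,|X|^2/\theta^2)\le(d+1)\Phi_\theta(u).$$

*(ii) For every $c$, $\ \Pr\{|\hat u_c-u_c|>\theta/2\}\le\big(16(d+1)\Phi_\theta(u)/w\big)^{r/2}$.*

*Proof.* (i) If some $|u_c|\ge\theta$, the right side is at least $1$. Otherwise use $\mathbf E|X|^2\le\mathbf E\|X\|_2^2\le(d+1)\sum_c|u_c|^2$.

(ii) Apply (i) to the entries that collide with $c$, and average over $h_t$. A row errs by more than $\theta/2$ with probability at most $p=4(d+1)\Phi_\theta(u)/w$. More than half of the rows do so with probability at most $2^rp^{r/2}$. □

**A space lower bound.** The next result extends a theorem of Braverman and Zamir [4] to small $\delta$. We use it only in Corollary 1.

**Theorem 1 ([18]).** *Let $\epsilon\sqrt N\ge\log\frac1\delta$. Suppose a streaming algorithm estimates $\mathrm{SJ}(R)$ within a factor $1\pm\epsilon$, with probability $1-\delta$, on every insert-only stream of length polynomial in $N$. Then it uses $\Omega\big(\epsilon^{-2}\log\frac1\delta\cdot\log\frac{\epsilon\sqrt N}{\log(1/\delta)}\big)$ bits.*

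## 3 Algorithm LOCATE for partial location of frequent items

We place the items at random leaves of a forest. Algorithm LOCATE returns a subforest that follows the path of each frequent item, to a depth that grows with its frequency.

**Parameters.** Assume that $k$ is a power of two. Let $K=2^{17}k$, $d=64$ and $r=8d+1$. Let $q$ be a sufficiently large constant power of two. The letter $C$ denotes absolute constants that *do not depend on $q$*, while constants in $O(\cdot)$ may depend on $q$. Set
$$Q_\ell=q^{2^\ell},\qquad n_\ell=KQ_\ell^d,\qquad n=n_0,\qquad w_\ell=n/2^\ell .$$
Thus $Q_\ell=Q_{\ell-1}^2$ and $\sum_\ell1/Q_\ell\le2/q$. Let $L$ be the least positive integer with $Q_L^d\ge qK$. Then $L=O(\log\log k)$, $n=O(k)$ and $n_L=O(k^3)$, and $w_1,\dots,w_L$ are integers with sum less than $n$.

**The forest.** Each item receives a *label*, made of an element of $\{1,\dots,K\}$ and $d$ strings of $\log_2Q_L$ bits. The labels are uniform and four-wise independent.

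For $0\le\ell\le L$, a *node of level $\ell$* is a label whose $d$ strings are cut to their first $\log_2Q_\ell$ bits. Cutting further gives its ancestors. There are $n_\ell$ nodes of level $\ell$, and those of level $0$ are the *roots*. At most $Q_\ell^d$ nodes of level $\ell$ lie under one root. We write $i[\ell]$ for the node of level $\ell$ obtained from the label of $i$, and $i\in c$ if $c$ is one of the nodes $i[\ell]$.

The *code* $\phi(c)\in[0,\frac13]^d$ of a node is obtained by reading each of its strings $z_1z_2\cdots$ as the number $\sum_tz_t4^{-t}$. Put $\phi(i)=\phi(i[L])$. Summing a geometric series gives
$$|\phi(i)-\phi(i[\ell])|\le\tfrac13Q_\ell^{-2},\qquad|\phi(i)-\phi(c)|\ge\tfrac23Q_\ell^{-2}\ \text{ for each sibling }c\ne i[\ell]\text{ of }i[\ell].\tag{3}$$

**Data structure.** Let the $\varepsilon_i$ be six-wise independent signs. For the stream $R$, put
$$v_i=\varepsilon_if_i\cdot(1,\phi(i))\in\mathbb R^{d+1},\qquad Y_c=\sum_{i\in c}v_i .$$
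Note that $|v_i|=|f_i|$. Let $Y^\ell$ be the vector of the $Y_c$ at level $\ell$. We store $Y^0$ exactly, and for $1\le\ell\le L$ we store a table of width $w_\ell$ for $Y^\ell$. The labels, the signs and the tables use independent random bits. The same structure, with the same random bits, is kept for $S$.

**The procedure.** LOCATE receives thresholds $\tau_R$ and $\tau_S$ at query time. We describe it for $R$, writing $\tau=\tau_R$ and $\theta_\ell=\tau Q_\ell^6$. Start with $\hat Y^0=Y^0$, and for $\ell=1,\dots,L$ do the following.

1. *Predict.* For each node $a$ of level $\ell-1$, write $\hat Y_a=(\gamma,\gamma')$ with $\gamma\in\mathbb R$ and $\gamma'\in\mathbb R^d$. Set $Z_c=\hat Y_a$ for the first child $c$ of $a$ that minimizes $|\gamma'-\gamma\phi(c)|$. Set $Z_c=0$ for the other children.
2. *Correct.* Subtract $Z$ from the table of level $\ell$. This gives a table for $\rho^\ell=Y^\ell-Z$, and hence an estimate $\hat\rho_c$ for each node $c$ of level $\ell$. Set $\hat Y_c=Z_c+\hat\rho_c$ if $|\hat\rho_c|>\theta_\ell$, and $\hat Y_c=Z_c$ otherwise.
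3. *Flag* each node $c$ of level $\ell$ with $|\hat Y_c|>3\theta_\ell$.

The same steps are carried out for $S$ with $\tau_S$. The output $T$ consists of all roots, all nodes flagged for either stream, and all ancestors of flagged nodes.

**Definition 1.** *Positive thresholds are* valid *if $\Phi_{\tau_R}(f)\le K/2$ and $\Phi_{\tau_S}(g)\le K/2$.*

*For $1\le\ell\le L$, item $i$ is* $\ell$-large *in $R$ if $|f_i|>6\tau_RQ_\ell^6$. Its* class *in $R$ is the largest such $\ell$, or $0$ if there is none. The same terms are used for $S$.*

*A* fork *is a non-root node of $T$ whose parent has at least two children in $T$. The number of forks of level $\ell$ under a root $o$ is denoted by $b_\ell(o)$.*

For valid thresholds, at most $K/2$ items have $|f_i|>\tau$. An item of class at most $\ell<L$ has $f_i^2\le36Q_{\ell+1}^{12}\min(\tau^2,f_i^2)$. Therefore
$$\sum_{i\text{ of class}\le\ell}f_i^2\le18K\tau^2Q_\ell^{24}\qquad(0\le\ell<L).\tag{4}$$

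**Theorem 2.** *Fix valid thresholds. There is an event $A$, determined by the random bits of LOCATE, such that $\Pr\{A\}\ge1-C/q$ and the following hold for $1\le\ell\le L$.*

*(a) If $i$ is $\ell$-large in $R$ or in $S$, and $j\ne i$, then $\Pr\{A,\ i[0]=j[0],\ i[\ell]\notin T\}\le C/n_\ell$.*

*(b) If $o$ is a fixed root, or the root of a fixed item, then $\mathbf E[\mathbf 1_A\,b_\ell(o)^2]\le CQ_\ell^{-d/2}$.*

*(c) On $A$, we have $\sum_{i[\ell]\notin T}f_i^2\le K\tau_R^2Q_\ell^{13}$ and $\sum_{i[\ell]\notin T}g_i^2\le K\tau_S^2Q_\ell^{13}$.*

**Analysis.** Let $A_\ell$ be the event that $\Phi_{\theta_\lambda}(\rho^\lambda)\le nQ_\lambda^{-2}$ for both streams and all $1\le\lambda\le\ell$. The event $A_0$ always holds. Call a node $c$ of level $\ell\ge1$ *wrong* if $|\hat\rho_c-\rho_c|>\theta_\ell/2$ for one of the streams.

**Lemma 3.** *Let $c$ have level $\ell\ge1$. Given the labels and the signs $\varepsilon_i$, the probability that $A_\ell$ holds and $c$ is wrong is at most $2Q_\ell^{-4d}$. If $c$ is not wrong, then $|\hat Y_c-Y_c|\le\min(|\rho_c|,\frac32\theta_\ell)$.*

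*Proof.* Both $A_\ell$ and $\rho^\ell$ are independent of the random bits of the table of level $\ell$. For large $q$ we have $16(d+1)2^\ell Q_\ell^{-2}\le Q_\ell^{-1}$. So Lemma 2(ii) bounds the probability by $Q_\ell^{-r/2}$ for each stream.

Now let $c$ not be wrong. If $|\hat\rho_c|>\theta_\ell$, the error is at most $\theta_\ell/2$, which is less than $|\rho_c|$. Otherwise the error equals $|\rho_c|$, which is at most $\frac32\theta_\ell$. □

**Lemma 4.** $\Pr\{A_L\}\ge1-C/q$.

*Proof.* Fix $\ell\ge1$ and consider $R$. The *leader* of a non-empty node $a$ of level $\ell-1$ is its item $i$ of largest $|f_i|$, with ties broken by index. Put $\Delta_a=|\hat Y_a-v_i|$, or $\Delta_a=|\hat Y_a|$ if $a$ is empty. Let $W$ and $W'$ be the contributions of the non-leaders to $Y^\ell$ and $Y^{\ell-1}$ respectively. Then $\Delta_a\le|\hat Y_a-Y_a|+|W'_a|$.

For a child $c$ of $a$, the quantity minimized in Step 1 differs from $|f_i|\,|\phi(i)-\phi(c)|$ by at most $2\Delta_a$. If the chosen child is not $i[\ell]$, then (3) gives
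$$\tfrac23|f_i|Q_\ell^{-2}-2\Delta_a\le\tfrac13|f_i|Q_\ell^{-2}+2\Delta_a .$$
In that case $|v_i|\le12Q_\ell^2\Delta_a$ and $|\hat Y_a|\le13Q_\ell^2\Delta_a$. Hence, in every case, $\rho^\ell-W$ has at most two non-zero entries among the children of $a$, each of norm at most $13Q_\ell^2\Delta_a$. With $\theta'=\theta_\ell/Q_\ell^2=\tau Q_\ell^4$, we obtain
$$\Phi_{\theta_\ell}(\rho^\ell)\le C\big(\Phi_{\theta'}(\hat Y^{\ell-1}-Y^{\ell-1})+\Phi_{\theta'}(W)+\Phi_{\theta'}(W')\big).\tag{5}$$

The first term vanishes for $\ell=1$. For $\ell>1$ we have $\theta_{\ell-1}/\theta'=Q_\ell^{-1}$. By Lemma 3, the term is at most the number of wrong nodes of level $\ell-1$ plus $\frac94Q_\ell^{-2}\Phi_{\theta_{\ell-1}}(\rho^{\ell-1})$. After multiplication by $\mathbf 1_{A_{\ell-1}}$, its expectation is at most
$$2n_{\ell-1}Q_{\ell-1}^{-4d}+\tfrac94nQ_\ell^{-3}\le CnQ_\ell^{-3}.$$

For the other two terms, condition on the labels. By Lemma 2(i), each has expectation at most $(d+1)\sum\min(1,f_i^2/\theta'^2)$, summed over the non-leaders. The items with $|f_i|\le\tau$ contribute at most $KQ_\ell^{-8}$ to this sum. An item with $|f_i|>\tau$ is a non-leader only if it shares its node of level $\ell-1$ with another such item. This has probability at most $K/n_{\ell-1}=Q_\ell^{-d/2}$. So these items contribute at most $KQ_\ell^{-d/2}$ in expectation.

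By (5), $\mathbf E[\mathbf 1_{A_{\ell-1}}\Phi_{\theta_\ell}(\rho^\ell)]\le CnQ_\ell^{-3}$, and the same holds for $S$. Markov's inequality gives $\Pr\{A_{\ell-1}\setminus A_\ell\}\le C/Q_\ell$. Now sum over $\ell$. □

**Lemma 5.** *Let $i$ be $\ell$-large in $R$ or in $S$, and let $j\ne i$. Then*
$$\Pr\{A_L,\ i[\ell]\notin T\}\le CQ_\ell^{-d}\qquad\text{and}\qquad\Pr\{A_L,\ i[0]=j[0],\ i[\ell]\notin T\}\le C/n_\ell .$$

*Proof.* Suppose that $i$ is $\ell$-large in $R$, and let $c=i[\ell]$. If $c$ is not wrong and $|Y_c-v_i|\le\theta_\ell$, then $|\hat Y_c|>(6-1-\frac32)\theta_\ell$, so $c$ is flagged.

Given the label of $i$, each other item lies in $c$ with probability $1/n_\ell$. Lemma 2(i) then gives $\Pr\{|Y_c-v_i|>\theta_\ell\}\le(d+1)K/n_\ell\le CQ_\ell^{-d}$. With Lemma 3, this proves the first bound.

The same argument applies given the labels of both $i$ and $j$, as long as $j\notin c$. So the second probability is at most $\Pr\{j\in c\}+CQ_\ell^{-d}/n\le C/n_\ell$. □

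**Lemma 6.** *If $o$ is a fixed root, or the root of a fixed item $j$, then $\mathbf E[\mathbf 1_{A_L}b_\ell(o)^2]\le CQ_\ell^{-d/2}$.*

*Proof.* By Lemma 3, the probability that $A_L$ holds and some node of level at least $\ell$ under $o$ is wrong is at most $\sum_{\lambda\ge\ell}2Q_\lambda^{-3d}$. Since $b_\ell(o)\le Q_\ell^d$, this case contributes at most $CQ_\ell^{-d}$.

For a node $a$ of level $\ell$, define
$$\Psi_R(a)=\#\{i\in a:|f_i|>\tau\}+\sum_{\lambda=\ell}^L\ \sum_c\ \theta_\lambda^{-2}\Big\|\sum_{i\in c,\ |f_i|\le\tau}v_i\Big\|_2^2,$$
where $c$ ranges over the nodes of level $\lambda$ that are equal to or below $a$. Define $\Psi_S$ likewise, and let $\Psi=\Psi_R+\Psi_S$.

Suppose that no node of level at least $\ell$ under $o$ is wrong. Each node $a\in T$ of level $\ell$ under $o$ is equal to or above a flagged node $c$, of some level $\lambda$. By Lemma 3, $|Y_c|>\theta_\lambda$ for one of the streams. Hence $\Psi(a)\ge1$. Each fork $a$ has a sibling $a'$ in $T$, and a second fork $a''$ either equals one of $a,a'$ or differs from both. Therefore
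$$b_\ell(o)^2\le2\sum_{a,a'}\Psi(a)\Psi(a')+\sum_{a,a',a''}\Psi(a)\Psi(a')\Psi(a'').\tag{6}$$
The sums run over all ordered tuples of distinct nodes of level $\ell$ under $o$ in which $a$ and $a'$ are siblings. We bound the unconditional expectation of the right side.

Let $\omega_i=\min(1,f_i^2/\tau_R^2)+\min(1,g_i^2/\tau_S^2)$. Then $\omega_i\le2$ and $\sum_i\omega_i\le K$. Given the labels, $\Psi(a)$ is a polynomial of degree at most two in the signs of the items of $a$. Its mean is at most $\sum_{i\in a}\omega_i$, because $(d+1)\sum_\lambda Q_\lambda^{-12}\le1$. By six-wise independence, the expectation of each product in (6) is the product of the means.

It remains to bound, for $p\in\{2,3\}$, the sum over distinct items $i_1,\dots,i_p$ of
$$\omega_{i_1}\cdots\omega_{i_p}\,\Pr\{i_1,\dots,i_p\in o,\ \ i_1[\ell-1]=i_2[\ell-1]\}.$$
By four-wise independence of the labels, the probability is $1/(n_{\ell-1}n^{p-2})$ if $o$ is the root of $j$ and $j$ is among the $p$ items. Otherwise it is $1/(n_{\ell-1}n^{p-1})$. So the sum is at most
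$$\frac{2pK^{p-1}}{n_{\ell-1}n^{p-2}}+\frac{K^p}{n_{\ell-1}n^{p-1}}\le\frac{CK}{n_{\ell-1}}=CQ_\ell^{-d/2}.\qquad\square$$

*Proof (Of Theorem 2).* At most $K$ items have class $L$ in one of the streams. Let $A'$ be the event that $A_L$ holds and $i[L]\in T$ for all these items. By Lemmas 4 and 5 and the choice of $L$, we have $\Pr\{A'\}\ge1-C/q$.

Consider $M_\ell=\sum_{i[\ell]\notin T}f_i^2$ on $A'$. The items of class $L$ contribute nothing. By (4), the items of class less than $\ell$ contribute at most $18K\tau^2Q_\ell^{12}$. An item of class $\lambda$, with $\ell\le\lambda<L$, contributes only if $i[\lambda]\notin T$. By (4) and Lemma 5,
$$\mathbf E[\mathbf 1_{A'}M_\ell]\le18K\tau^2Q_\ell^{12}+CK\tau^2\sum_{\lambda}Q_\lambda^{24-d}\le CK\tau^2Q_\ell^{12}.$$

Let $A$ be the event that $A'$ holds and that the inequalities in (c) hold for all $\ell$. Markov's inequality gives $\Pr\{A'\setminus A\}\le\sum_\ell C/Q_\ell\le C/q$. Since $A\subseteq A_L$, parts (a) and (b) follow from Lemmas 5 and 6. □

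## 4 Algorithm FORESTSKETCH

FORESTSKETCH has three parts, which use independent random bits. The first supplies the thresholds, and the second is LOCATE. The third uses $T$ to partition the items and estimates the join size over this partition.

### 4.1 Estimating the thresholds

The following is a version of the tail estimator of Nakos and Song [15]. We include a proof for the form that we need.

Sample the items pairwise independently, each with probability $1/(128k)$. Keep $1024$ sketches $\sum_{i\text{ sampled}}\sigma_if_i$ of this one sample, using independent families of four-wise independent signs. Let $\tau_R^2$ be the average of their squares. Define $\tau_S$ likewise.

**Theorem 3.** *With probability at least $31/32$, we have $\tau_R^2\le2\,\mathrm{SJ}^{res}(R,k)/k$, and $\Phi_\theta(f)\le K/2$ for every positive $\theta\ge\tau_R$.*

*Proof.* Let $F$ be the sum of $f_i^2$ over the sample. Each of the following three statements fails with probability at most $1/128$.

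- $F/2\le\tau_R^2\le2F$. This follows from Chebyshev's inequality, since given the sample each square has mean $F$ and variance at most $2F^2$.
- None of the $k$ most frequent items is sampled.
- The other items contribute at most $\mathrm{SJ}^{res}(R,k)/k$ to $F$. This follows from Markov's inequality.

Together they give the first claim.

The second claim is trivial if $f$ has at most $K/2$ non-zero entries. Otherwise, by continuity, there is a $\theta^*>0$ with $\Phi_{\theta^*}(f)=K/2$. The sum of $\min(1,f_i^2/\theta^{*2})$ over the sample has mean $512$ and variance at most $512$. It is therefore at least $256$, except with probability $1/128$. Then $\tau_R^2\ge F/2\ge128\,\theta^{*2}$, and the claim follows because $\Phi_\theta$ is non-increasing in $\theta$. □

### 4.2 Estimating join size using algorithm FORESTSKETCH

**Data structure.** We use the labels of Section 3 and a fresh family of four-wise independent signs $\sigma_i$. For each node $c$, put
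$$x_c=\sum_{i\in c}\sigma_if_i,\qquad y_c=\sum_{i\in c}\sigma_ig_i .$$
The values at the roots are stored exactly. For $1\le\ell\le L$, we keep a table of width $w_\ell$ for the values $x_c$ of level $\ell$, and an *independent* table of the same width for the values $y_c$. We call them the $x$-table and the $y$-table. If each stream keeps both kinds, then the synopsis is the same linear map for every stream.

**Measuring nodes.** At query time we compute the thresholds and run LOCATE. We then go through $T$ level by level. Each root $o$ is *measured*, with $\hat x_o=x_o$ and $\hat y_o=y_o$. At level $\ell\ge1$ we do the following.

1. A node $c\in T$ is *inherited* if it is the only child in $T$ of its parent, and that parent is measured or inherited. It takes the values $\hat x$ and $\hat y$ of its parent. The other nodes of $T$ at level $\ell$ are *open*, and they form the set $U_\ell$.
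2. An open node is *isolated* in a row if no other node of $U_\ell$ falls in its bucket. It is *measured* if it is isolated in some row of the $x$-table and in some row of the $y$-table. Otherwise it is *postponed*.
3. For a measured node $a$, let $t$ be the first row of the $x$-table that isolates it, and let $X$ be the content of its bucket in that row. Set
$$\hat x_a=s_t(a)\Big(X-\sum_{c\text{ inherited at level }\ell,\ h_t(c)=h_t(a)}s_t(c)\,\hat x_c\Big).$$
Obtain $\hat y_a$ from the $y$-table in the same way.

**The estimate.** For a measured non-root node $a$, let $\pi(a)$ be its nearest measured proper ancestor. For a vector $u$ indexed by the measured nodes, define
$$(\partial u)_a=u_a-\sum_{a':\,\pi(a')=a}u_{a'} .$$
The *cell* of a measured node $a$ is the set of items for which $a$ is the deepest measured node containing them. The cells partition the items, and $(\partial x)_a$ is the sum of $\sigma_if_i$ over the cell of $a$. The basic estimate is
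$$\tilde J=\langle\partial\hat x,\partial\hat y\rangle .$$
The algorithm returns the median $\hat J$ of $O(\log\frac1\delta)$ independent basic estimates. Each is computed with $k$ replaced by a power of two $k'=O(k)$ that exceeds $k$ by a sufficiently large constant factor.

**Theorem 4.** *Let $4\le k\le N$ and $0<\delta\le\frac14$. For any two fixed streams with insertions and deletions, each basic estimate of FORESTSKETCH is unbiased, and*
$$\Pr\big\{|\hat J-J|\le\Lambda(k)/\sqrt k\big\}\ge1-\delta .$$
*The synopsis is a linear sketch with $O(k\log\frac1\delta)$ counters. It occupies $O(k\log(mN)\log\frac1\delta)$ bits, including its random seeds. An update takes time $O(\log\log k\cdot\log\frac1\delta)$. A query takes $O(k^3\log\frac1\delta)$ arithmetic operations and scratch space for $O(k^3)$ numbers.*

**Corollary 1.** *Fix $\gamma>0$. Let $k$ exceed a suitable absolute constant, and let $k\log^2\frac1\delta\le N^{1-\gamma}$. On streams of length $\mathrm{poly}(N)$, every algorithm with the error guarantee of Theorem 4 uses $\Omega(k\log N\log\frac1\delta)$ bits, even if all updates are unit insertions. This matches Theorem 4 for $m=\mathrm{poly}(N)$.*

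*Proof.* For $R=S$ we have $J=\mathrm{SJ}(R)$ and $\Lambda\le2\,\mathrm{SJ}(R)$. Apply Theorem 1 with $\epsilon=2/\sqrt k$. □

**Analysis.** We analyze one basic estimate with parameter $k$, with the thresholds fixed.

Let $\mathcal F_\ell$ denote the random bits of LOCATE together with the hash functions of the $x$- and $y$-tables of levels below $\ell$. Let $\mathcal H=\mathcal F_{L+1}$. Then $\mathcal F_\ell$ determines $U_\ell$, and $\mathcal H$ determines the measured nodes and the cells. Given $\mathcal H$, only the $\sigma_i$ and the signs of the $x$- and $y$-tables are random.

For a measured node $a$, let $\xi_a=\hat x_a-x_a$ and $\zeta_a=\hat y_a-y_a$. Both vanish at the roots. For a node $c\notin U_\ell$ of level $\ell\ge1$, put $\eta_c=x_c-\hat x_c$ if $c$ is inherited, and $\eta_c=x_c$ if $c\notin T$. If $a$ is measured at level $\ell$ using row $t$, then
$$\xi_a=s_t(a)\sum_{c\notin U_\ell,\ h_t(c)=h_t(a)}s_t(c)\,\eta_c .\tag{7}$$
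Here and below, $c\notin U_\ell$ ranges over nodes of level $\ell$.

Let $\mu_c=\mathbf E[\eta_c^2\mid\mathcal H]$, which is determined by $\mathcal F_\ell$. For a root $o$, define
$$V_\ell=\sum_{c\notin U_\ell}\mu_c,\qquad\alpha_\ell(o)=\sum_{t=1}^r\ \sum_{a\in U_\ell\text{ under }o}\ \ \sum_{c\notin U_\ell,\ h_t(c)=h_t(a)}\mu_c,\qquad\alpha(o)=\sum_{\ell=1}^L\alpha_\ell(o).$$
By (7), the sum of $\mathbf E[\xi_a^2\mid\mathcal H]$ over the measured nodes of level $\ell$ under $o$ is at most $\alpha_\ell(o)$. Define $V'_\ell$, $\beta_\ell(o)$ and $\beta(o)$ in the same way from the $y$-tables. Finally, let $\Gamma=\sum f_i^2g_j^2$, summed over ordered pairs $i\ne j$ in the same cell.

**Lemma 7.** *For any thresholds, $\mathbf E[\tilde J\mid\mathcal H]=J$ and*
$$\mathrm{Var}[\tilde J\mid\mathcal H]\le2\Gamma+3\sum_jg_j^2\,\alpha(j[0])+3\sum_if_i^2\,\beta(i[0])+12\sum_o\alpha(o)\beta(o).$$

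*Proof.* All expectations are conditional on $\mathcal H$. Fix the $\sigma_i$ for the moment. By (7), $\xi_a$ has mean zero given the table signs of the lower levels. So errors at different levels are uncorrelated. Errors from different rows of one level are uncorrelated because the rows are independent.

If $a\ne a'$ use the same row, then each term of $\xi_a\xi_{a'}$ contains $s_t(a)s_t(a')s_t(c)s_t(c')$ with $c,c'\notin U_\ell$. The sign $s_t(a)$ occurs exactly once, so the term has mean zero. Thus, given the $\sigma_i$, the $\xi_a$ have mean zero and are pairwise uncorrelated. The same holds for the $\zeta_a$, and they are independent of the $\xi_a$.

It follows that the four terms of
$$\tilde J-J=\big(\langle\partial x,\partial y\rangle-J\big)+\langle\partial\xi,\partial y\rangle+\langle\partial x,\partial\zeta\rangle+\langle\partial\xi,\partial\zeta\rangle$$
are uncorrelated, and that the last three have mean zero. By Lemma 1(ii), the first has mean zero and variance at most $2\Gamma$.

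Let $e_a$ denote a unit vector. Then $\partial\xi=\sum_a\xi_a(e_a-e_{\pi(a)})$, summed over the measured non-root nodes. So the second term has variance $\sum_a\mathbf E[\xi_a^2X_a^2]$, where $X_a=(\partial y)_a-(\partial y)_{\pi(a)}$. Given the table signs, $\xi_a$ and $X_a$ are linear forms in the $\sigma_i$. If $a$ lies under the root $o$, Lemma 1(i) gives
$$\mathbf E[\xi_a^2X_a^2]\le3\,\mathbf E[\xi_a^2]\sum_{j\in o}g_j^2 .$$
Summing over $a$ gives the second term of the bound. The third is symmetric.

The last term has variance
$$\sum_{a,a'}\langle e_a-e_{\pi(a)},\,e_{a'}-e_{\pi(a')}\rangle^2\,\mathbf E[\xi_a^2\zeta_{a'}^2].$$
The squared inner product is at most $4$, and it vanishes unless $a$ and $a'$ have the same root. Apply Lemma 1(i) given the table signs, and then use the independence of the $x$-tables and the $y$-tables. This gives $\mathbf E[\xi_a^2\zeta_{a'}^2]\le3\,\mathbf E[\xi_a^2]\,\mathbf E[\zeta_{a'}^2]$, and the lemma follows. □

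In Lemmas 8–10 the thresholds are valid, and $A$ is the event of Theorem 2. Let $B_0=A$. For $\ell\ge1$, let $B_\ell$ be the event that $B_{\ell-1}$ holds and
$$|U_\ell|\le nQ_\ell^{-3},\qquad V_\ell\le K\tau_R^2Q_\ell^{14},\qquad V'_\ell\le K\tau_S^2Q_\ell^{14}.$$
The event $B_\ell$ is determined by $\mathcal F_\ell$.

Let $u_\ell(o)$ and $p_\ell(o)$ be the numbers of open and of postponed nodes of level $\ell$ under $o$, with $p_0(o)=0$. An open node is either a fork or the only child in $T$ of a postponed node. Hence
$$u_\ell(o)\le b_\ell(o)+p_{\ell-1}(o).\tag{8}$$

We record two consequences of $B_\ell$. First, pairwise independence gives, on $B_\ell$,
$$\mathbf E[\alpha_\ell(o)\mid\mathcal F_\ell]=r\,u_\ell(o)V_\ell/w_\ell\le\tau_R^2Q_\ell^{15}u_\ell(o).\tag{9}$$
The same holds for $\beta_\ell(o)$, with $V'_\ell$ and $\tau_S$.

Second, on $B_\ell$, a given open node fails to be isolated in a given row with probability at most $|U_\ell|/w_\ell\le Q_\ell^{-1}$. The rows are independent and $r-1=8d$. So on $B_\ell$, given $\mathcal F_\ell$,
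$$\Pr\{\text{a given open node is postponed}\}\le2Q_\ell^{-8d},\qquad\mathbf E[p_\ell(o)]\le2Q_\ell^{-7d}.\tag{10}$$
These bounds remain true if we also condition on the hash function of any one row of level $\ell$.

**Lemma 8.** *If $o$ is a fixed root, or the root of a fixed item, then $\mathbf E[\mathbf 1_{B_{\ell-1}}u_\ell(o)^2]\le CQ_\ell^{-d/2}$. Moreover, $\Pr\{B_L\}\ge1-C/q$.*

*Proof.* For $\ell>1$, the bound $p_{\ell-1}(o)\le Q_{\ell-1}^d$ and (10) give $\mathbf E[\mathbf 1_{B_{\ell-1}}p_{\ell-1}(o)^2]\le2Q_{\ell-1}^{-6d}$. The first claim now follows from (8) and Theorem 2(b). Since $u_\ell(o)\le u_\ell(o)^2$, summing over the roots gives
$$\mathbf E[\mathbf 1_{B_{\ell-1}}|U_\ell|]\le CnQ_\ell^{-d/2}.$$

Next we bound $V_\ell$. If $c\notin T$, then $\mu_c=\sum_{i\in c}f_i^2$. If $c$ is inherited, it carries the value of a measured ancestor $a$. Then $\eta_c=x_c-x_a-\xi_a$, and so
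$$\mu_c=\sum_{i\in a,\ i\notin c}f_i^2+\mathbf E[\xi_a^2\mid\mathcal H].$$
The node $c$ is the only descendant of $a$ in $T$ at level $\ell$. Hence every item in this sum has $i[\ell]\notin T$, and different inherited nodes $c$ of level $\ell$ have disjoint nodes $a$. By Theorem 2(c), on $A$,
$$V_\ell\le2K\tau_R^2Q_\ell^{13}+\sum_{1\le\lambda<\ell}\ \sum_o\alpha_\lambda(o).$$

On $B_\lambda$, we have $\mathbf E[\sum_o\alpha_\lambda(o)\mid\mathcal F_\lambda]=r|U_\lambda|V_\lambda/w_\lambda\le K\tau_R^2Q_\lambda^{14}$. Also $\sum_{\lambda<\ell}Q_\lambda^{14}\le2Q_\ell^7$. Therefore $\mathbf E[\mathbf 1_{B_{\ell-1}}V_\ell]\le CK\tau_R^2Q_\ell^{13}$, and similarly for $V'_\ell$.

Markov's inequality gives $\Pr\{B_{\ell-1}\setminus B_\ell\}\le C/Q_\ell$. Sum over $\ell$ and use $\Pr\{A\}\ge1-C/q$. □

**Lemma 9.** *For every item $j$ and every fixed root $o$,*
$$\mathbf E[\mathbf 1_{B_L}\alpha(j[0])]\le C\tau_R^2,\qquad\mathbf E[\mathbf 1_{B_L}\beta(j[0])]\le C\tau_S^2,\qquad\mathbf E[\mathbf 1_{B_L}\alpha(o)\beta(o)]\le C\tau_R^2\tau_S^2 .$$

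*Proof.* We drop the root from the notation. For either kind of root, (9) and Lemma 8 give
$$\mathbf E[\mathbf 1_{B_\ell}\alpha_\ell]\le C\tau_R^2Q_\ell^{15-d/2}.\tag{11}$$
Summing over $\ell$ proves the first bound. The second is symmetric.

For the third bound, by symmetry and because $\sum_\lambda\lambda/Q_\lambda\le C$, it suffices to show that
$$\mathbf E[\mathbf 1_{B_\lambda}\alpha_\ell\beta_\lambda]\le C\tau_R^2\tau_S^2/Q_\lambda\qquad(\ell\le\lambda).$$

If $\ell=\lambda$, then $\alpha_\lambda$ and $\beta_\lambda$ are independent given $\mathcal F_\lambda$. By (9) and Lemma 8, the left side is at most $C\tau_R^2\tau_S^2Q_\lambda^{30-d/2}$, and $30-d/2=-2$.

If $\ell<\lambda$, then $\alpha_\ell$ is determined by $\mathcal F_\lambda$. By (9) and (8), the left side is at most
$$\tau_S^2Q_\lambda^{15}\Big(\mathbf E[\mathbf 1_{B_\ell}\alpha_\ell\,b_\lambda]+\mathbf E[\mathbf 1_{B_{\lambda-1}}\alpha_\ell\,p_{\lambda-1}]\Big).$$
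The number $b_\lambda$ is determined by LOCATE. So (9), Cauchy–Schwarz, Lemma 8 and Theorem 2(b) bound the first expectation by
$$\tau_R^2Q_\ell^{15}\,\mathbf E[\mathbf 1_{B_\ell}u_\ell b_\lambda]\le C\tau_R^2Q_\ell^{15-d/4}Q_\lambda^{-d/4}\le C\tau_R^2Q_\lambda^{-16}.$$
For the second expectation, split $\alpha_\ell$ into its $r$ summands, one for each row. Each summand is determined by $\mathcal F_{\lambda-1}$ and at most one hash function of level $\lambda-1$. By (10) and (11), this expectation is at most
$$2Q_{\lambda-1}^{-7d}\,\mathbf E[\mathbf 1_{B_\ell}\alpha_\ell]\le C\tau_R^2Q_\lambda^{-16}.\qquad\square$$

**Lemma 10.** *There is an event $B\subseteq B_L$, determined by $\mathcal H$, such that $\Pr\{B\}\ge1-C/q$ and*
$$\mathbf E[\mathbf 1_B\Gamma]\le C\big(\tau_R^2\,\mathrm{SJ}(S)+\tau_S^2\,\mathrm{SJ}(R)\big).$$

*Proof.* Take $i\ne j$, and let $\ell$ be the smaller of the class of $i$ in $R$ and the class of $j$ in $S$. We claim that
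$$\Pr\{B_L,\ i\text{ and }j\text{ lie in the same cell}\}\le C/n_\ell .\tag{12}$$
Items in one cell have the same root, which proves (12) for $\ell=0$.

Let $\ell\ge1$. Suppose that $i[0]=j[0]$, that $i[\ell]$ and $j[\ell]$ are distinct nodes of $T$, and that $i[\ell]$ is not postponed. The highest node $a$ that contains $i$ but not $j$ is then a fork, so it is open. Every child in $T$ of a postponed node is open, and $i[\ell]$ is not postponed. Hence some node on the path from $a$ to $i[\ell]$ is measured. This node contains $i$ but not $j$, so $i$ and $j$ lie in different cells.

It remains to bound the probabilities of the exceptions, each taken together with $B_L$ and $i[0]=j[0]$.

- The event $i[\ell]=j[\ell]$ has probability $1/n_\ell$.
- One of the two nodes is missing from $T$ with probability at most $C/n_\ell$, by Theorem 2(a).
- The node $i[\ell]$ is postponed with probability at most $2Q_\ell^{-8d}/n\le2/n_\ell$, by (10).

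This proves (12).

At most $K^2$ pairs have $\ell=L$. Let $B$ be the event that $B_L$ holds and none of these pairs shares a cell. By (12), $\Pr\{B_L\setminus B\}\le CK^2/n_L\le C/q$. For the remaining pairs, (4) and (12) give
$$\mathbf E[\mathbf 1_B\Gamma]\le\sum_{\ell=0}^{L-1}\frac{C}{KQ_\ell^d}\cdot18KQ_\ell^{24}\big(\tau_R^2\,\mathrm{SJ}(S)+\tau_S^2\,\mathrm{SJ}(R)\big).$$
The lemma follows since $d>24$. □

*Proof (Of Theorem 4).* Unbiasedness follows from Lemma 7. For valid thresholds, Lemmas 7, 9 and 10 give
$$\mathbf E[\mathbf 1_B(\tilde J-J)^2]\le C\,\Sigma^2,\qquad\text{where }\ \Sigma^2=\tau_R^2\,\mathrm{SJ}(S)+\tau_S^2\,\mathrm{SJ}(R)+n\tau_R^2\tau_S^2 .$$
Fix $q$ so large that $\Pr\{B\}\ge\frac{15}{16}$. By Markov's inequality, with a larger constant $C$,
$$\Pr\{|\tilde J-J|>C\,\Sigma\}\le\tfrac1{16}+\tfrac18 .\tag{13}$$

With probability at least $\frac{15}{16}$, the conclusion of Theorem 3 holds for both streams. Condition on such thresholds. If both are positive, they are valid and (13) applies.

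A threshold may also be zero. The norms that LOCATE compares with $\theta_\ell$ and $3\theta_\ell$ are integer multiples of $Q_L^{-2}$, and the comparisons are strict. So the run with threshold zero is identical to the run with any positive threshold below $Q_L^{-8}/3$. Every such threshold is valid by Theorem 3. Letting it tend to zero shows that (13) holds in this case too.

Theorem 3 and $n=O(k)$ give $\Sigma^2=O(\Lambda(k)^2/k)$. Thus a basic estimate with parameter $k$ has error $O(\Lambda(k)/\sqrt k)$ with probability at least $\frac34$. Since $\Lambda(k')\le\Lambda(k)$, the parameter $k'$ brings this error down to $\Lambda(k)/\sqrt k$. By the Chernoff bound, the median fails with probability at most $\delta$.

It remains to count the resources of one basic estimate. It has $O(n+\sum_\ell w_\ell)=O(k)$ counters. After scaling by $Q_L^2$, these are integers of absolute value at most $mQ_L^2$, so each has $O(\log(mk))$ bits. There are $O(L)$ hash functions and sign families, each with a seed of $O(\log N)$ bits.

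An update computes the label of the item, and obtains its code by interleaving zeros, using $O(\log\log k)$ shifts and masks. It then changes $O(1)$ counters at each of the $L+1$ levels. A query performs $O(1)$ operations for each node and each counter, and there are $O(n_L)=O(k^3)$ nodes. □

## 5 Conclusions

The join size of two update streams can be estimated to within $\Lambda/\sqrt k$ from $O(k\log\frac1\delta)$ counters. Thus a residual error bound costs only a constant factor more space than the classical bound in terms of self-join sizes. We leave open whether the factor $\log\log k$ in the update time can be removed, whether queries can be answered in time near-linear in $k$, and whether the constants can be made small enough for practical use.
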